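\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsfonts,amssymb,amsmath,dsfont,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\proba}{\mathds{P}}
\newcommand{\mean}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\integers}{\mathds{Z}}
\newcommand{\reals}{\mathds{R}}
\newcommand{\eps}{\varepsilon}

\title{Equilibria of Approval Voting in Large Poisson Games,\\for Any Number of Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Our goal is the proposition below, on the winners of large approval elections with strategic voters.

There is a set $K$ of $m \geq 2$ candidates. A ballot is a subset of $K$, and the score of a candidate is the number of ballots that contain it. The highest score wins, ties being broken uniformly. The number of voters is either a Poisson variable of mean $n$ (\emph{Poisson model}) or exactly $n$ (\emph{fixed model}). Voters are independent. With probability $\eps \in [0,1)$, a voter casts a uniformly random ballot. Otherwise she is \emph{strategic}, and has a private utility vector $u \in \reals^K$, drawn from a law $\rho$ under which the coordinates are almost surely distinct. The usual Poisson game of \citet{M98,M02} is the case without noise, $\eps = 0$.

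A \emph{strategy} assigns measurably to each $u$ a distribution on the ballots that contain its favorite candidate and omit its least favorite. One such ballot is always optimal among all ballots. A strategy is an \emph{equilibrium} if, for almost every $u$, it uses only ballots that maximize the expected utility of the winner when all the other strategic voters follow it. Here the number $N$ of other voters is Poisson of mean $n$, or equal to $n-1$. Equilibria are thus symmetric by definition. An equilibrium is \emph{strict} if the optimal ballot is almost surely unique. We write $k \succ a$ for the event $u_k > u_a$, and set
\[
    \pi(a) = \max_{k \neq a} \rho(k \succ a).
\]
The candidate $a$ is a \emph{Condorcet winner} if $\pi(a) < 1/2$, and is \emph{Pareto-dominated} if $\pi(a) = 1$.

\begin{proposition}\label{th:main}
In the following statements, $K$, $\rho$ and $\eps$ do not depend on $n$.
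\begin{enumerate}
\item\label{it:existence}
If $a$ is a Condorcet winner, then in both models, for any $\eps \in [0,1)$ and all large $n$, some equilibrium elects $a$ with probability at least $1 - e^{-n(\delta_*^2 + o(1))}$, where
\[
    \delta_* = \sqrt{(1-\eps)(1-\pi(a)) + \eps/4} - \sqrt{(1-\eps)\pi(a) + \eps/4} > 0.
\]
\item\label{it:median}
Assume that $\eps > 0$, that the candidates are points of $\reals$, that almost every $u$ is the restriction of some strictly concave function on $\reals$, and that a Condorcet winner exists. Then in both models there is $\kappa > 0$ such that, for all large $n$, every equilibrium elects some candidate $a$ with probability at least $1 - e^{-\kappa n}$, and this candidate satisfies
\[
    \pi(a) \leq \pi_\eps := \frac{2(2-\eps)}{6 - 4\eps + \sqrt{2\eps(3-\eps)}} < \frac{2}{3}.
\]
For each $\eps \in (0,1)$, the constant $\pi_\eps$ is optimal, even for three candidates and quadratic utilities.
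\item\label{it:pareto}
For $m = 4$, there is a law $\rho$ with a Condorcet winner such that, in the Poisson model, for all small enough $\eps \geq 0$ and all large $n$, a strict equilibrium elects a Pareto-dominated candidate with probability $1 - o(1)$.
\end{enumerate}
\end{proposition}

For three candidates, the existence of an equilibrium of the Poisson game that elects the Condorcet winner is due to \citet{DMN24}; see also \citet{M02} and \citet{DMN19}. To our knowledge, item~\ref{it:existence} is new for $m \geq 4$. \citet{L09} obtained such an equilibrium for any $m$ in a different model, where the electorate is known and individual approvals are miscounted independently. In the present model whole ballots are random, so the scores are correlated and ties between many candidates matter.

\citet{N10} showed that the Poisson game can also have equilibria where the Condorcet winner loses. Item~\ref{it:median} measures how large this failure can be for risk-averse voters on a line, in the presence of any positive amount of noise. In that setting a Condorcet winner exists unless two neighboring candidates split the voters exactly in half. The constant $\pi_\eps$ tends to $2/3$ as $\eps \to 0$ and to $1/2$ as $\eps \to 1$. We do not know whether item~\ref{it:median} holds, with the bound $2/3$, for $\eps = 0$. Item~\ref{it:pareto} shows that for general utilities and small noise there is no bound below $1$.

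Our starting point is the note of \citet{PD21}. Suppose that there are three candidates and that the ballots cast are $\{a\}$, $\{b,c\}$, $\{b\}$ and $\{a,c\}$. The leads of $a$ and $b$ over $c$ are then independent Skellam variables, and their equality is a tie between $a$ and $b$. That note gives the limit law of the common lead, whose sign tells whether the tie is for first place. Lemma~\ref{th:responses} below gives the relative probabilities of ties for first place with any number of candidates.

We first fix some notation. A ballot $B$ is identified with its indicator vector $(B_k)_{k \in K}$. For a distribution $\tau$ on the ballots, let
\[
    s_k(\tau) = \tau(k \in B), \qquad \tau_{j \bar k} = \tau(j \in B,\ k \notin B).
\]
The \emph{leaders} of $\tau$ are the candidates that maximize $s_k(\tau)$. Given a candidate $a$, let
\[
    \delta_k(\tau) = \sqrt{\tau_{a \bar k}} - \sqrt{\tau_{k \bar a}},
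    \qquad
    \delta(\tau) = \min_{k \neq a} \delta_k(\tau).
\]
Then $a$ is the sole leader if and only if $\delta(\tau) > 0$. In that case, the candidates attaining the minimum are the \emph{challengers}. If $M$ ballots are drawn from $\tau$, the Chernoff bound shows that $k$ catches up with $a$ with probability at most $(1 - \delta_k(\tau)^2)^M$. Hence, in both models,
\begin{equation}\label{eq:chernoff}
    \proba(a \text{ is not elected}) \leq (m-1)\, e^{-n \delta(\tau)^2}.
\end{equation}

We consider a voter who faces $N$ independent ballots of law $\tau_n$, where $\tau_n \to \tau$ as $n \to \infty$, possibly along a subsequence. These ballots have sum $S \in \integers^K$ and empirical distribution $\hat\tau$. Ties are broken by adding to the scores independent uniform variables $U_k \in (0,1)$. For $k \notin B$ and $j \neq k$, let $p^B(j,k)$ be the probability that $j$ wins if our voter casts $B$, while $k$ wins if she casts $B \cup \{k\}$. An extra point for $k$ can only change the winner to $k$, so her gain from adding $k$ to $B$ is
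\begin{equation}\label{eq:gain}
    \sum_{j \neq k} p^B(j,k)\, (u_k - u_j).
\end{equation}

The set of strategies is convex, compact and metrizable in the weak-$*$ topology of $L^\infty(\rho)$. The ballot distribution induced by a strategy $\sigma$, noise included, depends continuously on $\sigma$, and we write $\delta_k(\sigma)$ and $\delta(\sigma)$ accordingly. A \emph{limit response} is a limit of strategies that are optimal against $\tau_n$. By dominated convergence, for almost every $u$ it gives no weight to a ballot that is suboptimal for $u$ for all large $n$.

\section{Generic Case: Every Ballot Can Occur}\label{sec:generic}

Throughout this section $\eps > 0$, so $\tau$ has full support. Section~\ref{sec:degenerate} deals with $\eps = 0$.

\subsection{Pivot probabilities}

Let $H(\mu \mid \tau) = \sum_B \mu(B) \log(\mu(B)/\tau(B))$, and let $0 \leq I < \infty$. An event has \emph{rate at most $I$} if, for every $J > I$, its probability given $N$ is at least $e^{-NJ}$ for all large $n$ and $N$. It has \emph{rate greater than $I$} if, for some $J > I$, this probability is at most $e^{-NJ}$ for all large $n$ and $N$. The rate of $p^B(j,k)$ is that of the event defining it. The first lemma is classical, and holds whatever the support of $\tau$.

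\begin{lemma}[Method of Types]\label{th:types}\leavevmode
\begin{enumerate}
\item[(a)] If $f$ is continuous and $H(\mu \mid \tau) > I$ whenever $f(\mu) \geq 0$, then for any constant $C$ the event $f(\hat\tau) \geq -C/N$ has rate greater than $I$.
\item[(b)] If $\mu_N \to \mu$ are empirical distributions of size $N$ carried by the support of $\tau$, then the event $\hat\tau = \mu_N$ has rate at most $H(\mu \mid \tau)$.
\item[(c)] If $E$ has rate at most $I$ and $F$ has rate greater than $I$, then $\proba(F) = o(\proba(E))$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $(N+1)^{2^m}$ empirical distributions $\mu$ of size $N$, and each satisfies
\[
    (N+1)^{-2^m} e^{-N H(\mu \mid \tau_n)} \leq \proba(\hat\tau = \mu \mid N) \leq e^{-N H(\mu \mid \tau_n)}
\]
\citep[Section~11.1]{CT06}. This gives (b). It also gives (a), because $H$ is jointly lower semicontinuous and the simplex is compact. Statement (c) is immediate in the fixed model. In the Poisson model it follows from $\mean(e^{-NJ}) = \exp(-n(1 - e^{-J}))$, since bounded values of $N$ have probability $e^{-n + o(n)}$.
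\end{proof}

We now locate the most likely way for a candidate $k$ to reach first place, as in the dual magnitude theorem of \citet{M02}. For $r \in (0,1]^{K \setminus \{k\}}$ and $v \in \integers^K$, let
\[
    \chi(v) = \prod_{j \neq k} r_j^{v_j - v_k},
    \qquad
    \Phi_k(r) = \sum_B \tau(B) \chi(B),
    \qquad
    \nu_k(B) = \frac{\tau(B) \chi(B)}{\Phi_k(r)}.
\]
The function $\Phi_k$ is strictly convex in $\log r$, and its term $B = \{k\}$ diverges when some $r_j$ tends to $0$. It therefore has a unique minimizer, the \emph{saddle point} of $k$, at which $\chi$ and $\nu_k$ are evaluated from now on. Since $\partial \log \Phi_k / \partial \log r_j = s_j(\nu_k) - s_k(\nu_k)$, the saddle point is characterized by
\begin{equation}\label{eq:saddle}
    s_j(\nu_k) \leq s_k(\nu_k) \text{ for all } j \neq k, \text{ with equality if } r_j < 1.
\end{equation}
All the $r_j$ equal $1$ if and only if $k$ is a leader of $\tau$. With $I_k = -\log \Phi_k(r)$, every distribution $\mu$ satisfies
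\begin{equation}\label{eq:entropy}
    H(\mu \mid \tau) = I_k + H(\mu \mid \nu_k) + \sum_{j \neq k} \big(s_k(\mu) - s_j(\mu)\big) \log(1/r_j).
\end{equation}
So among the distributions of which $k$ is a leader, $\nu_k$ is the unique minimizer of $H(\cdot \mid \tau)$, and the minimum is $I_k$. Moreover,
\begin{equation}\label{eq:order}
    r_j < 1 \quad \Longrightarrow \quad I_j < I_k.
\end{equation}
Indeed, $j$ is then a leader of $\nu_k$. And $\nu_k \neq \nu_j$, because the ratio of the weights of $\{j\}$ and $\emptyset$ is smaller under $\nu_k$ than under $\tau$, whereas it is at least as large under $\nu_j$ as under $\tau$.

We will also use that
\begin{equation}\label{eq:ties}
    p^B(i,j) \text{ has rate at most } I_k \text{ if $i$ and $j$ are distinct leaders of $\nu_k$ and $j \notin B$.}
\end{equation}
To see this, round $N \nu_k$ to a list of $N$ ballots. By replacing a bounded number of ballots by others, we can shift the score differences by any bounded amounts. We can thus arrange that, once $B$ is counted, $i$ and $j$ are tied ahead of all other candidates. Then $i$ wins the tie with probability $1/2$, and Lemma~\ref{th:types}(b) applies.

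The next lemma is a form of the offset theorem of \citet{M00} that is valid in both models.

\begin{lemma}[Offsets]\label{th:offsets}
Let $A \subseteq \integers^K \times (0,1)^K$ be a measurable set of pairs $(S,U)$, invariant under adding a constant to all the scores, on which $\max_j S_j - S_k$ is bounded. Let $q_n$ be the probability of an event of rate at most $I_k$. Then, for every $v \in \integers^K$,
\[
    \proba\big((S+v,U) \in A\big) = \big(\chi(v) + o(1)\big)\, \proba\big((S,U) \in A\big) + o(q_n).
\]
\end{lemma}

\begin{proof}
Denote the left-hand side by $P(v)$. Let $S^-$ be the sum of the first $N-1$ ballots. By exchangeability, for every ballot $B$,
\[
    \frac{1}{\tau_n(B)}\, \mean\big( \hat\tau(B)\, \one_A(S + v - B, U)\, \one_{N \geq 1} \big)
    = \proba\big((S^- + v, U) \in A,\ N \geq 1\big).
\]
By \eqref{eq:entropy} and Lemma~\ref{th:types}, the outcomes where $\hat\tau$ lies outside a given neighborhood of $\nu_k$ contribute $o(q_n)$ to the expectation and to $P(v-B)$. So does the event $N = 0$. The left-hand side is therefore
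\[
    \left( \frac{\chi(B)}{\Phi_k(r)} + o(1) \right) P(v - B) + o(q_n),
\]
while the right-hand side does not depend on $B$. Hence, up to a factor $1 + o(1)$ and an error $o(q_n)$, the ratio $P(w)/\chi(w)$ is unchanged when a difference of two ballots is added to $w$. It is also unchanged when a constant vector is added. These steps generate $\integers^K$.
\end{proof}

It follows that a voter decides on $k$ by comparing it with a lottery that does not depend on the rest of her ballot. For a distribution $L$ on $K$, write $u(L) = \sum_j L(j) u_j$.

\begin{lemma}[Best Responses]\label{th:responses}
Suppose that $k$ is not the sole leader of $\tau$. After passing to a subsequence, there is a distribution $L_k$ on $K \setminus \{k\}$ such that, for every ballot $B$ not containing $k$,
\[
    \frac{p^B(j,k)}{\sum_{i \neq k} p^B(i,k)} \longrightarrow L_k(j).
\]
For fixed $u$ and large $n$, every optimal ballot thus contains $k$ if $u_k > u(L_k)$, and omits $k$ if $u_k < u(L_k)$.

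If $k$ is a leader, $L_k$ is carried by the other leaders. If not, no subsequence is needed, and $L_k(j)$ is proportional to
\begin{equation}\label{eq:lottery}
    (1 - r_j) \int_0^1 (1 - y + R y) \prod_{i \neq j,k} \big( r_i + (1 - r_i) y \big)\, dy,
    \qquad \text{where } R = \prod_{i \neq k} r_i
\end{equation}
and $r$ is the saddle point of $k$.
\end{lemma}

\begin{proof}
Let $A_j$ be the set of pairs $(S,U)$ for which $j$ wins and $k$ would win with one more point. Then $p^B(j,k) = \proba((S+B,U) \in A_j)$. The distribution $\nu_k$ has a leader other than $k$, so $q_n = \sum_j p^\emptyset(j,k)$ has rate at most $I_k$ by \eqref{eq:ties}. Lemma~\ref{th:offsets} gives
\[
    p^B(j,k) = \chi(B)\, p^\emptyset(j,k) + o(q_n).
\]
We take for $L_k$ a limit point of $p^\emptyset(\cdot,k)/q_n$, and the statement on optimal ballots follows from \eqref{eq:gain}. If $k$ is a leader and $j$ is not, then $I_k = 0$ while $p^\emptyset(j,k)$ has rate greater than $0$, so $L_k(j) = 0$.

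Suppose now that $k$ is not a leader. For $j \neq k$, let $G_j = S_k + 1 - S_j$. The event $\Omega$ that all the $G_j$ are nonnegative contains every $A_j$, so it has rate at most $I_k$. By Lemma~\ref{th:offsets}, for all integers $g_j \geq 0$,
\[
    \proba(G_j \geq g_j \text{ for all } j \neq k \mid \Omega) \longrightarrow \prod_{j \neq k} r_j^{g_j}.
\]
In the limit, the $G_j$ are independent geometric variables, with $G_j$ infinite if $r_j = 1$.

Set $Y_j = U_j - G_j$. The event $A_j$ says that $Y_j$ is the largest of the $Y_i$ and that $U_k - 1 < Y_j < U_k$. It depends only on $U$ and on the variables $\min(G_i, 2)$, so its conditional probability converges. For $y \in (0,1)$, the limit law of $Y_i$ has density $1 - r_i$ and distribution function $r_i + (1 - r_i) y$ at the point $y$. At the point $y - 1$, both are multiplied by $r_i$. The condition on $U_k$ has probability $1 - y$ if $Y_j = y$, and $y$ if $Y_j = y - 1$. Adding the two contributions, we find that $\proba(A_j \mid \Omega)$ tends to \eqref{eq:lottery}. These limits are not all zero, since some $r_j$ is less than $1$.
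\end{proof}

For the sole leader and its challengers, only the rankings of the voters will be needed. In the following lemma, the conditions $\delta(\tau) < 1$ and on the support are automatic when $\eps > 0$. They are included for Section~\ref{sec:degenerate}.

\begin{lemma}[Challengers]\label{th:challengers}
Suppose that $a$ is the sole leader of $\tau$ and that $\delta(\tau) < 1$. Consider a limit response that uses only ballots in the support of $\tau$. Almost surely, it approves a challenger $k$ if and only if $k \succ a$. It approves $a$ if $a$ is preferred to all the challengers, and omits $a$ if all the challengers are preferred to $a$.
\end{lemma}

\begin{proof}
For $j \neq a$, repeat the computation \eqref{eq:entropy} with the single constraint $s_j \geq s_a$. The minimum of $H(\cdot \mid \tau)$ on this half-space is $-\log(1 - \delta_j(\tau)^2)$, and it is attained only at
\begin{equation}\label{eq:halfspace}
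    \mu_j(B) = \frac{\tau(B) f_j(B)}{1 - \delta_j(\tau)^2},
    \qquad \text{where } f_j(B) = \left( \frac{\tau_{j \bar a}}{\tau_{a \bar j}} \right)^{(B_a - B_j)/2}.
\end{equation}
At this point $s_j = s_a$. Let $I = -\log(1 - \delta(\tau)^2)$, and let $k$ be a challenger.

Suppose that $s_j(\mu_k) \geq s_a(\mu_k)$ for some $j \neq a$. Since $H(\mu_k \mid \tau) = I$ is the smallest of the minima above, $j$ is a challenger and $\mu_j = \mu_k$. Hence $f_j = f_k$ on the support of $\tau$. The sign of $f_j(B) - 1$ is $B_j - B_a$, so
\begin{equation}\label{eq:twins}
    B_j = B_k \text{ for every ballot $B$ in the support of $\tau$.}
\end{equation}

As $\tau$ has full support, this forces $j = k$. By \eqref{eq:saddle}, the saddle point of $k$ is therefore given by $r_a = \sqrt{\tau_{k \bar a}/\tau_{a \bar k}}$ and $r_j = 1$ for $j \neq a, k$, and $I_k = I$. By \eqref{eq:lottery}, $L_k$ is concentrated on $a$, which proves the first statement.

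Now let $a \notin B$. If $j$ is a challenger, $p^B(j,a)$ has rate at most $I$ by \eqref{eq:ties}. If not, it has rate greater than $I$, because it requires $S_j \geq S_a - 1$. The second statement follows from \eqref{eq:gain} and Lemma~\ref{th:types}(c).
\end{proof}

\subsection{Electing the Condorcet winner}\label{sec:existence}

We prove item~\ref{it:existence}. Let $a$ be a Condorcet winner, and choose $b \neq a$ with $\rho(b \succ a) = \pi(a)$. Let $\sigma^*$ be the leader rule of \citet{L09}: approve $a$ if and only if $a \succ b$, and approve $k \neq a$ if and only if $k \succ a$. This strategy need not be an equilibrium, because the lotteries $L_k$ need not be concentrated on $a$. We use it as the base point of a fixed point argument in the manner of Leray and Schauder.

The ballot distribution $\tau^*$ of $\sigma^*$ satisfies, for $k \neq a$,
\begin{align*}
    \tau^*_{k \bar a} &= \eps/4 + (1-\eps)\, \rho(k \succ a \text{ and } b \succ a) \leq \tau^*_{b \bar a},\\
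    \tau^*_{a \bar k} - \tau^*_{k \bar a} &= (1-\eps) \big( 1 - \pi(a) - \rho(k \succ a) \big) \geq \tau^*_{a \bar b} - \tau^*_{b \bar a} > 0.
\end{align*}
For $g > 0$, the quantity $\sqrt{y + g} - \sqrt{y}$ is strictly decreasing in $y$ and strictly increasing in $g$. Therefore
\begin{equation}\label{eq:leader}
    \delta_k(\sigma^*) \geq \delta_b(\sigma^*) = \delta_*,
    \text{ with equality only if } \{k \succ a\} = \{b \succ a\} \text{ almost surely.}
\end{equation}
Choose $0 < \zeta < \min(\delta_*, 1 - \delta_*)$ so small that $\delta_k(\sigma^*) > \delta_* + \zeta + 2\sqrt{\zeta}$ whenever $\delta_k(\sigma^*) \neq \delta_*$.

For a strategy $\sigma$, let $e(\sigma)$ be the probability that a strategic voter violates the rule ``approve $a$ if and only if $a \succ b$''. Define the continuous functions
\[
    \psi(\sigma) = e(\sigma) + |\delta(\sigma) - \delta_*|,
    \qquad
    \lambda(\sigma) = \min\big( 1, \max( 0,\, 2\psi(\sigma)/\zeta - 1 ) \big).
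\]
Let $\mathcal{R}_n(\sigma)$ be the set of strategies that are optimal against $\sigma$. It is nonempty and convex. Its graph is closed: it is the zero set of the mean of $\min(1, \text{regret})$, and for each ballot this truncated regret depends continuously, in $L^1(\rho)$, on the ballot distribution of the other voters. A correspondence with these properties, from a compact convex subset of a locally convex space to itself, has a fixed point \citep{G52}. Applying this to $\sigma \mapsto \lambda(\sigma) \sigma^* + (1 - \lambda(\sigma)) \mathcal{R}_n(\sigma)$, we obtain
\[
    \sigma_n = \lambda(\sigma_n)\, \sigma^* + (1 - \lambda(\sigma_n))\, \sigma'_n,
    \qquad \sigma'_n \in \mathcal{R}_n(\sigma_n).
\]

We claim that $\psi(\sigma_n) \to 0$. Let $(\sigma, \sigma')$ be a limit point of $(\sigma_n, \sigma'_n)$. If $\lambda(\sigma) = 1$, then $\sigma = \sigma^*$, which contradicts $\psi(\sigma^*) = 0$. So $\lambda(\sigma) < 1$ and $\psi(\sigma) < \zeta$. In particular $0 < \delta(\sigma) < 1$, and every ballot used by $\sigma'$ is used by $\sigma$. Thus Lemma~\ref{th:challengers} applies to the limit response $\sigma'$.

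Let $k$ be any challenger under $\sigma$. Both $\sigma'$ and $\sigma^*$ approve $k$ exactly when $k \succ a$, and hence so does $\sigma$. On the pair $\{a,k\}$, the strategies $\sigma$ and $\sigma^*$ therefore disagree with probability $e(\sigma) < \zeta$. It follows that
\[
    \delta_k(\sigma^*) \leq \delta_k(\sigma) + 2\sqrt{\zeta} \leq \delta_* + \zeta + 2\sqrt{\zeta}.
\]
By the choice of $\zeta$ and by \eqref{eq:leader}, we have $\delta_k(\sigma^*) = \delta_*$ and $\{k \succ a\} = \{b \succ a\}$ almost surely.

This holds for every challenger. By Lemma~\ref{th:challengers} again, $\sigma'$ approves $a$ exactly when $a \succ b$. So $e(\sigma) = 0$, and then $\delta(\sigma) = \delta_k(\sigma) = \delta_k(\sigma^*) = \delta_*$. This proves the claim.

For large $n$ we thus have $\lambda(\sigma_n) = 0$, which means that $\sigma_n$ is an equilibrium. Since $\delta(\sigma_n) \to \delta_*$, item~\ref{it:existence} follows from \eqref{eq:chernoff} when $\eps > 0$.

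\subsection{Concave utilities}

We turn to item~\ref{it:median}. Consider equilibria $\sigma_n \to \sigma$ along a subsequence, chosen so that all the lotteries of Lemma~\ref{th:responses} exist. Then $\sigma$ is a limit response, and it induces the limit ballot distribution $\tau$. We show that $\tau$ has a sole leader $a$ and that $\pi(a) \leq \pi_\eps$. By compactness and \eqref{eq:chernoff}, this gives the assertion on all equilibria, with a uniform $\kappa$.

In this subsection, voters are strategic voters following $\sigma$, and null sets are ignored. We denote by $t$ the favorite candidate of a voter, and by $\bar L_k \in \reals$ the mean of $L_k$. The first observation is that
\begin{equation}\label{eq:onesided}
\begin{gathered}
    \text{if $k$ is not the sole leader, then $k$ is approved}\\
    \text{by all voters with $t \leq k$ or by all voters with $t \geq k$.}
\end{gathered}
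\end{equation}
By symmetry, suppose that $\bar L_k \geq k$, and take a voter with $t \leq k$. There is a nonincreasing affine function $h$ with $h(k) = u_k$ and $h(j) > u_j$ for all $j \neq k$. It is a constant if $t = k$, and a supporting line of the strictly concave utility if $t < k$. Then $u(L_k) < h(\bar L_k) \leq u_k$, so she approves $k$.

Suppose that there are several leaders. By concavity, the least favorite leader of each voter is the leftmost or the rightmost one, and she omits it by Lemma~\ref{th:responses}. So one of these two leaders is approved by at most half of the voters. On the other hand, let $w$ be the Condorcet winner. Comparing it with its neighbors gives $\rho(t < w) < 1/2$ and $\rho(t > w) < 1/2$. By \eqref{eq:onesided}, more than half of the voters approve $w$. This is a contradiction, as noise adds the same amount to every score. So there is a sole leader $a$.

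Noise also adds the same amount $\eps/4$ to every $\tau_{a \bar k}$ and $\tau_{k \bar a}$. Hence $\delta_k$ strictly decreases when the set of voters approving $k$ grows, and
\begin{equation}\label{eq:monotone}
\begin{gathered}
    \text{if all voters who approve a challenger $b$ also approve $k \neq a$,}\\
    \text{then $k$ is a challenger, approved by the same voters as $b$.}
\end{gathered}
\end{equation}

We will see that $\pi_\eps > 1/2$, so we may assume that $\pi(a) > 1/2$. By symmetry, assume that the maximum defining $\pi(a)$ is attained to the left of $a$. It is then attained by the left neighbor $c$ of $a$, and the group
\[
    Q = \{c \succ a\} = \{t < a\}
\]
has mass $\pi(a)$.

We claim that some challenger lies to the right of $a$. Otherwise, let $\ell < a$ be the rightmost challenger. A voter who prefers another challenger to $a$ also prefers $\ell$ to $a$. By Lemma~\ref{th:challengers} and \eqref{eq:monotone}, all the challengers are then preferred to $a$ by the same voters, and every voter approves exactly one of $\ell$ and $a$, the one she prefers. As $a$ leads, $\rho(\ell \succ a) < 1/2$, so $\ell \neq c$.

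Among the candidates strictly between $\ell$ and $a$, choose $k$ with the smallest $I_k$. By \eqref{eq:order} and \eqref{eq:lottery}, the lottery $L_k$ gives no weight to the interval $(\ell, a)$. For a given voter, let $h$ be the affine function that agrees with $u$ at $\ell$ and $a$. Strict concavity gives
\[
    u(L_k) \leq h(\bar L_k) \qquad \text{and} \qquad h(k) < u_k.
\]
If $\bar L_k \geq k$, all voters with $\ell \succ a$ approve $k$. Then $k$ is a challenger by \eqref{eq:monotone}, against the choice of $\ell$. If $\bar L_k \leq k$, all voters with $a \succ \ell$ approve $k$, and $a$ is not the sole leader. This proves the claim.

Let $b > a$ be a challenger. By Lemma~\ref{th:challengers}, only voters with $t > a$ approve $b$, so nobody in $Q$ does. Moreover, everybody in $Q$ approves $c$. This is the first alternative of \eqref{eq:onesided}. In the second alternative, $c$ is a challenger by \eqref{eq:monotone}, and Lemma~\ref{th:challengers} gives the same conclusion.

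Set $\eta = \eps/(4(1-\eps))$ and write
\[
    \big( \tau_{a \bar b},\ \tau_{c \bar a},\ \tau_{a \bar c},\ \tau_{b \bar a} \big)
    = (1-\eps) \big( \eta + \alpha_1,\ \eta + \alpha_2,\ \eta + \beta_1,\ \eta + \beta_2 \big),
\]
where the $\alpha_i$ and $\beta_i$ are masses of voters. A member of $Q$ is counted in $\alpha_1$ if she approves $a$, and in $\alpha_2$ if she does not. The masses $\beta_1$ and $\beta_2$ count disjoint sets of voters outside $Q$. So
\[
    \alpha_1 + \alpha_2 \geq \pi(a), \qquad \beta_1 + \beta_2 \leq 1 - \pi(a).
\]
Using $\delta_b(\tau) \leq \delta_c(\tau)$ for the middle inequality and the concavity of the square root for the other two,
\[
    \sqrt{\eta} + \sqrt{\eta + \pi(a)}
    \leq \sqrt{\eta + \alpha_1} + \sqrt{\eta + \alpha_2}
    \leq \sqrt{\eta + \beta_1} + \sqrt{\eta + \beta_2}
    \leq \sqrt{4\eta + 2(1 - \pi(a))}.
\]
Therefore $\pi(a)$ is at most the unique solution $z \in (0,1)$ of
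\begin{equation}\label{eq:threshold}
    \sqrt{\eta} + \sqrt{\eta + z} = \sqrt{4\eta + 2(1 - z)}.
\end{equation}
Squaring gives $3z - 2 + 2\big(\sqrt{\eta(\eta + z)} - \eta\big) = 0$. The difference in parentheses lies strictly between $0$ and $z/2$, so $1/2 < z < 2/3$. Solving for $\sqrt{\eta + z}$, we find $\sqrt{\eta + z} = (\sqrt{6 + 16\eta} - \sqrt{\eta})/3$, which simplifies to $z = \pi_\eps$.

\subsection{Optimality of the constant}

Fix $z \in (1/2, \pi_\eps)$ and let $\gamma = \sqrt{\eps}/2$. Take the candidates $c = -1$, $a = 0$, $b = 1$ and the utilities $u_k = -(k - \theta)^2$. A mass $z$ of left voters has $\theta = -1/2 - \gamma$, and a mass $1 - z$ of right voters has $\theta = 1/2 + \gamma$. Then $c$ is the Condorcet winner and $\pi(a) = z$. Each voter only has to decide whether to approve $a$. Her utility for $a$ is $2\gamma$ below that of her favorite and $2 + 2\gamma$ above that of her least favorite.

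Let all left voters approve $a$, together with a mass $x > 0$ of right voters. Then
\[
    \frac{\delta_c}{\sqrt{1-\eps}} = \sqrt{\eta + x} - \sqrt{\eta} > 0,
    \qquad
    \frac{\delta_b}{\sqrt{1-\eps}} = \sqrt{\eta + z} - \sqrt{\eta + 1 - z - x} > 0.
\]
For a small $x = x_0$, the only challenger is $c$. For $x = x_1 = (1-z)/2$, the only challenger is $b$, because $z$ is less than the solution of \eqref{eq:threshold}. The gain of a right voter from approving $a$ is
\[
    (2 + 2\gamma)\, p^{\{b\}}(c,a) - 2\gamma\, p^{\{b\}}(b,a).
\]
By the last paragraph of the proof of Lemma~\ref{th:challengers}, for large $n$ this gain is positive at $x_0$ and negative at $x_1$. It is continuous in $x$, so it vanishes at some $x_n \in [x_0, x_1]$.

We check that the left voters are then right to approve $a$. Along any subsequence where $x_n$ converges, $b$ and $c$ are both challengers in the limit, since otherwise the gain above could not vanish. So $q_n = p^{\{b\}}(b,a)$ has rate at most $I_b = I_c$, and $p^{\{b\}}(c,a) = \gamma q_n/(1+\gamma)$. For the saddle points of both $b$ and $c$, the only coordinate less than $1$ is $r_a$, and $r_a \geq \sqrt{\eps/4} = \gamma$. Replacing the ballot $\{b\}$ by $\{c\}$ gives, in Lemma~\ref{th:offsets}, a factor $r_a$ when $k = b$ and a factor $1/r_a$ when $k = c$. Hence
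\[
    p^{\{c\}}(b,a) \geq \big( \gamma + o(1) \big) q_n,
    \qquad
    p^{\{c\}}(c,a) \leq \left( \frac{1}{1+\gamma} + o(1) \right) q_n.
\]
The gain of a left voter from approving $a$ is at least $\big( 2\gamma(1+\gamma) - 2\gamma/(1+\gamma) + o(1) \big) q_n$, which is positive.

For all large $n$ we have an equilibrium, and it elects $a$ with probability $1 - o(1)$ by \eqref{eq:chernoff}. As $z$ is arbitrarily close to $\pi_\eps$, the proof of item~\ref{it:median} is complete.

\section{Degenerate Case: Some Ballots May Never Occur}\label{sec:degenerate}

When $\eps = 0$, two difficulties appear. Several candidates may be approved by the same voters, and a challenger may be approved only by voters who also approve the leader. Neither can be excluded beforehand, since $\tau$ comes from a fixed point.

\subsection{Electing the Condorcet winner without noise}\label{sec:twins}

If $\pi(a) = 0$, casting $\{a\}$ is an equilibrium, and it elects $a$ as soon as there is a voter. If $\pi(a) > 0$, then $\delta_* < 1$, and the argument of Section~\ref{sec:existence} applies unchanged once Lemma~\ref{th:challengers} is known. We now prove that lemma for an arbitrary support.

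The description \eqref{eq:halfspace} of the minimizer remains valid. If $\tau_{j \bar a} = 0$, a distribution of finite relative entropy with $s_j \geq s_a$ gives no weight to the ballots that contain $a$ and omit $j$. Then $f_j$ is $0$ on these ballots and $1$ on the rest of the support, and the minimum is infinite if $\delta_j(\tau) = 1$. The value $I = -\log(1 - \delta(\tau)^2)$ is finite by assumption, and the derivation of \eqref{eq:twins} is unaffected.

Fix a challenger $k$, and let $T$ be the set of candidates $j$ that satisfy \eqref{eq:twins}. The leaders of $\mu_k$ are $a$ and the members of $T$. By Lemma~\ref{th:types}(a), and because $\mu_k$ is the unique minimizer on $\{s_k \geq s_a\}$,
\begin{itemize}
\item $p^B(j,k)$ has rate greater than $I$ if $j \notin T \cup \{a\}$,
\item $p^B(j,a)$ has rate greater than $I$ if $j$ is not a challenger.
\end{itemize}

We need matching lower bounds. Let $Z$ be $\{-1,0\}$ or $\{0,1\}$. For large $N$, there is a list of $N$ ballots from the support of $\mu_k$, with empirical distribution tending to $\mu_k$, such that $S_k - S_a \in Z$. Indeed, round $N \mu_k$. If $\tau_{k \bar a} = 0$, then $S_k = S_a$ already. Otherwise, the support of $\mu_k$ contains a ballot with $k$ but not $a$, and a ballot with $a$ but not $k$. Replacing one by the other changes $S_k - S_a$ by $2$, so a bounded number of replacements reaches $Z$. In such a list, the members of $T$ have equal scores, and the candidates outside $T \cup \{a\}$ trail by an amount of order $N$.

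Let $i$ be $k$ or $a$, and let $i \notin B$. For one of the two choices of $Z$, once $B \cup \{i\}$ is counted, $i$ has the highest score and leads its closest rival by $0$ or $1$. The point given to $i$ is then decisive with probability at least $1/m$: when $U_i$ is the largest tie-breaker if the lead is $0$, and when it is the smallest if the lead is $1$. By Lemma~\ref{th:types}(b), the sum $\sum_j p^B(j,i)$ has rate at most $I$.

By \eqref{eq:gain} and Lemma~\ref{th:types}(c), for fixed $u$ and large $n$, every optimal ballot
\begin{enumerate}
\item[(i)] contains $k$ if $k$ is the best of $T \cup \{a\}$ for $u$, and omits $k$ if it is the worst;
\item[(ii)] contains $a$ if $a$ is preferred to all the challengers, and omits $a$ if all of them are preferred to $a$.
\end{enumerate}
Both properties pass to the limit response, and (ii) is the second statement of the lemma.

Property (i) holds for each member of $T$. The limit response uses only ballots in the support of $\tau$, so it approves all of $T$ or none of it. If it approves all, no member of $T$ is worse than $a$, since the worst one would be omitted. If it approves none, no member is better than $a$, since the best one would be approved. So $k$ is approved exactly when $k \succ a$. This proves Lemma~\ref{th:challengers}, and with it item~\ref{it:existence}, for $\eps = 0$.

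\subsection{A Pareto-dominated winner}

For item~\ref{it:pareto}, take $K = \{a,b,c,d\}$ and the five types below, with probabilities proportional to their weights, which sum to $327$. Every type prefers $c$ to $a$, and $c$ is the Condorcet winner. We show that the indicated ballots form a strict equilibrium, starting with $\eps = 0$.
\[
\begin{array}{r|rrrr|l|r}
\text{weight} & u_a & u_b & u_c & u_d & \text{ballot} & \text{weight} \times \chi(\text{ballot}) \text{ for } k = c \\ \hline
160 & 0 & 20 & 3 & -1 & \{b\}     & 80 \\
1   & 0 & 2  & 3 & 1  & \{b,c,d\} & 8  \\
128 & 0 & -1 & 3 & 20 & \{a,d\}   & 8  \\
36  & 0 & -1 & 3 & 1  & \{a,c,d\} & 72 \\
2   & 0 & -1 & 3 & -2 & \{a,c\}   & 8
\end{array}
\]
The third type approves $a$ but not $c$. That such insincere ballots can be optimal in Poisson games was observed by \citet{N14}.

The scores of $a, b, c, d$ are proportional to $166$, $161$, $39$, $165$, so $a$ is the sole leader. Moreover,
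\[
    \sqrt{327}\, (\delta_b, \delta_c, \delta_d) = \big( \sqrt{166} - \sqrt{161},\ \sqrt{128} - 1,\ \sqrt{2} - 1 \big).
\]
The first entry is less than $1/5$, so $b$ is the only challenger. By (i) and (ii) above, with $T = \{b\}$, for large $n$ each type approves the one of $a$ and $b$ that it prefers, and omits the other.

For $c$ and $d$ we use Lemma~\ref{th:responses}. Its proof, like those of \eqref{eq:ties} and Lemma~\ref{th:offsets}, needs full support only for two facts: that \eqref{eq:saddle} has a solution, and that the differences of ballots in the support generate $\integers^K$. In the Poisson model, we can add an independent Poisson number of empty ballots, of mean $n$, without changing the scores or condition \eqref{eq:saddle}. The second fact then holds because the five ballots generate $\integers^K$. It remains to exhibit the saddle points.

For $k = d$, take $(r_a, r_b, r_c) = (1/\sqrt{2}, 1, 1)$. The scores of $a, b, c, d$ under $\nu_d$ are proportional to
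\[
    164 + \sqrt{2}, \qquad 160 + \sqrt{2}, \qquad 36 + 2\sqrt{2}, \qquad 164 + \sqrt{2},
\]
so \eqref{eq:saddle} holds. Thus $L_d$ is concentrated on $a$, and $d$ is approved exactly when $u_d > 0$.

For $k = c$, take $(r_a, r_b, r_d) = (1/8, 1/2, 1/2)$. The last column of the table gives each of the four candidates the score $88$, so \eqref{eq:saddle} holds again. Here $R = 1/32$, and \eqref{eq:lottery} takes the values
\begin{align*}
    \frac{7}{32} \int_0^1 \Big( 1 - \frac{31}{32} y \Big) (1+y)^2\, dy &= \frac{2583}{12288} && \text{for } j = a,\\
    \frac{1}{32} \int_0^1 \Big( 1 - \frac{31}{32} y \Big) (1+y)(1+7y)\, dy &= \frac{987}{12288} && \text{for } j = b, d.
\end{align*}
So $L_c$ gives weights $123/217$, $47/217$, $47/217$ to $a, b, d$. A type therefore approves $c$ exactly when $u_b + u_d < 651/47 \approx 13.85$. For the five types, $u_b + u_d$ equals $19$, $3$, $19$, $0$ and $-3$. Hence for large $n$ the ballot in the table is the unique optimal ballot of each type.

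Finally, keep the same strategy and let $\eps$ be small and positive. Then $a$ is still the sole leader and $b$ its only challenger. At $\eps = 0$, the functions $\Phi_c$ and $\Phi_d$ are strictly convex in $\log r$ and attain their minima, so the saddle points depend continuously on $\eps$. By \eqref{eq:lottery}, so do $L_c$ and $L_d$, and all the strict comparisons above persist. In every case, \eqref{eq:chernoff} shows that $a$ is elected with probability $1 - o(1)$, although $\pi(a) = 1$. This completes the proof of Proposition~\ref{th:main}.

\begin{thebibliography}{11}

\bibitem[Cover and Thomas(2006)]{CT06}
T.~M. Cover and J.~A. Thomas.
\newblock \emph{Elements of Information Theory}.
\newblock Wiley, second edition, 2006.

\bibitem[de~Panafieu and Durand(2021)]{PD21}
\'E.~de~Panafieu and F.~Durand.
\newblock Limit distribution of two Skellam distributions, conditionally on their equality.
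\newblock arXiv:2102.10835, 2021.

\bibitem[Durand et~al.(2019)]{DMN19}
F.~Durand, A.~Mac\'e, and M.~N\'u\~nez.
\newblock Analysis of approval voting in Poisson games.
\newblock Working paper 2019-11, Paris School of Economics, halshs-02049865, 2019.

\bibitem[Durand et~al.(2024)]{DMN24}
F.~Durand, A.~Mac\'e, and M.~N\'u\~nez.
\newblock Voter coordination in elections: A case for approval voting.
\newblock \emph{Games and Economic Behavior}, 146:1--34, 2024.

\bibitem[Glicksberg(1952)]{G52}
I.~L. Glicksberg.
\newblock A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points.
\newblock \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

\bibitem[Laslier(2009)]{L09}
J.-F. Laslier.
\newblock The leader rule: A model of strategic approval voting in a large electorate.
\newblock \emph{Journal of Theoretical Politics}, 21:113--136, 2009.

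\bibitem[Myerson(1998)]{M98}
R.~B. Myerson.
\newblock Population uncertainty and Poisson games.
\newblock \emph{International Journal of Game Theory}, 27:375--392, 1998.

\bibitem[Myerson(2000)]{M00}
R.~B. Myerson.
\newblock Large Poisson games.
\newblock \emph{Journal of Economic Theory}, 94:7--45, 2000.

\bibitem[Myerson(2002)]{M02}
R.~B. Myerson.
\newblock Comparison of scoring rules in Poisson voting games.
\newblock \emph{Journal of Economic Theory}, 103:219--251, 2002.

\bibitem[N\'u\~nez(2010)]{N10}
M.~N\'u\~nez.
\newblock Condorcet consistency of approval voting: A counter example in large Poisson games.
\newblock \emph{Journal of Theoretical Politics}, 22:64--84, 2010.

\bibitem[N\'u\~nez(2014)]{N14}
M.~N\'u\~nez.
\newblock The strategic sincerity of approval voting.
\newblock \emph{Economic Theory}, 56:157--189, 2014.

\end{thebibliography}

\end{document}
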